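# Single facility location with arbitrary closed unit balls: optimal sets and the exact depth of their multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single facility location problems in $\mathbb R^n$ whose distances are gauges of closed convex sets containing the origin, combined by a finite monotone gauge. Hinojosa and Puerto described the optimal set by means of one multiplier per existing facility. Their description can fail when some distances take the value $+\infty$. We prove that it holds for every feasible problem once each multiplier is replaced by a lexicographically ordered list of vectors, and we determine the worst-case length of these lists. Suppose there are $m$ facilities, and $\nu$ of their unit balls are nonpolyhedral and have the origin on the relative boundary. Then this length is $\max\{1,k(2n-k+1)/2\}$, where $k=\min\{n,m-1,\nu\}$. Thus $n(n+1)/2$ vectors per facility always suffice, however many facilities there are, and this number cannot be lowered. For finite-valued distances combined by a monotone norm, we also characterize the families of unit balls for which an optimal solution always exists.

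**Key words:** Continuous location, Convex analysis, Gauges, Facial reduction

## 1 Introduction

A continuous location problem often has many optimal solutions, and a planner with secondary criteria needs to know all of them. The classical description of the optimal set uses elementary convex sets. One chooses a multiplier in the polar of each unit ball, takes the normal cone at that multiplier, moves the cone to the corresponding facility, and intersects. Durier and Michelot [4] developed this construction for the Weber problem, and Durier [3] for distances combined by a monotone norm.

Hinojosa and Puerto [6] admitted every closed convex set containing the origin as a unit ball. An unbounded ball models directions of free travel, and a ball with the origin on its boundary models forbidden directions. Their main result [6, Theorem 2] represents the optimal set as the intersection of an elementary convex set with a set on which the objective is a fixed linear combination of the distances. Wanka, Boţ and Vargyas [13] derived this representation from conjugate duality. Related descriptions are known when the facilities are convex sets (Nickel, Puerto and Rodríguez-Chía [9]) and for norm minimization problems in normed spaces (Cuong [2], Hieu and Cuong [5]).

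All these descriptions use one multiplier per facility. In the generality of [6] this is not enough. The chain rule used there needs finite-valued functions, and Example 1 below is a Weber problem with two facilities for which the theorem fails.

The general remedy for missing multipliers is the facial reduction of Borwein and Wolkowicz [1]. Successive hyperplanes shrink the constraint sets until a qualification condition holds. The least number of steps is called the singularity degree, a term due to Sturm [12]. The hyperplanes can be recorded lexicographically, as in the separation theory of Martínez-Legaz and Singer [8]. So the existence of some finite lexicographic certificate is to be expected. The question is how long it must be.

Two earlier results are closest to this question. For a product of closed cones, Lourenço, Muramatsu and Tsuchiya [7] bound the number of steps by a sum with one term for each nonpolyhedral factor. Such a count grows linearly with the number of facilities. Scott [11] treats a sum of two convex functions on $\mathbb R^n$ in at most $n$ steps, by restricting both to a common flat. With more functions one can still shrink a common flat. However, the multiplier of a facility is then valid only on a section of its ball cut out by the other facilities. The construction of [4, 6], in which each cone is determined by one ball and its own multiplier, is lost.

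Our aim is to keep that construction and find its exact cost. Let there be $m$ facilities and a finite globalizing gauge; Section 3 reduces an infinite-valued one to this case. Call a ball *singular* if it is not polyhedral and does not contain the origin in its relative interior. Let $\nu$ be the number of facilities with a singular ball, and put

$$k=\min\{n,\,m-1,\,\nu\},\qquad \rho=n+(n-1)+\dots+(n-k+1)=\frac{k(2n-k+1)}2. \tag{1}$$

We prove the following.

- For every feasible problem, the optimal value and the whole optimal set are described by multipliers with at most $\max\{1,\rho\}$ rows (Theorem 3). No qualification condition is needed, and the optimal value need not be attained.
- For all $n\ge2$ and $1\le k\le n$, there is a problem with $k+1$ facilities that needs $\rho$ rows (Theorem 4).
- For balls with the origin in their interior, combined by a monotone norm, a condition on the asymptotic cones is necessary and sufficient for all problems using a given family of balls to have a solution (Theorem 2).

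The reduction procedure is the standard one, and we take from [7] the idea of not counting polyhedral factors. To our knowledge, the new elements are the count, which does not grow with $m$ beyond $m=n+1$, the matching examples, and the existence criterion.

Section 2 contains the preliminaries and the counting theorem. Section 3 states the problem and discusses existence. Section 4 describes the optimal set, proves sharpness, and treats the Weber and minimax problems. Section 5 closes with some remarks.

## 2 Mathematical preliminaries

Let $C\subset\mathbb R^n$ be a closed convex set containing the origin. Its gauge is $\varphi(z)=\inf\{\alpha>0:z\in\alpha C\}$. The domain of $\varphi$ is the convex cone $K=\operatorname{cone}(C)$, which need not be closed. We write $C_\infty=\{z:\varphi(z)=0\}$ for the asymptotic cone, $C^*$ for the polar set, $\operatorname{ri}$ for the relative interior, and $e_1,e_2,\dots$ for the coordinate vectors.

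If $0\in\operatorname{ri}C$, then $K$ is a subspace. If $C$ is polyhedral, then so are $\varphi$ and $K$. Hence $K$ is polyhedral whenever $C$ is not singular.

We use the following results from Rockafellar [10].

**(R1)** (Theorem 20.2.) If a nonempty polyhedron misses the relative interior of a nonempty convex set $H$, then the two sets are separated by a hyperplane that does not contain $H$.

**(R2)** (Theorem 20.1.) Let $g_1,\dots,g_m$ be proper convex functions. Suppose some point lies in $\operatorname{dom}g_i$ for every polyhedral $g_i$, and in $\operatorname{ri}\operatorname{dom}g_i$ for every other $g_i$. Then $(\sum_i g_i)^*(0)=\min\{\sum_i g_i^*(q_i):\sum_i q_i=0\}$, and the minimum is attained.

**(R3)** (Corollary 23.8.1.) The normal cone to a finite intersection of polyhedra is the sum of the normal cones.

**(R4)** (Theorems 23.4 and 23.10.) A proper convex function is subdifferentiable on the relative interior of its domain. A polyhedral one is subdifferentiable on its whole domain.

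**Lemma 1.** *Let $f_i:\mathbb R^n\to[0,+\infty]$ be convex and positively homogeneous, with $f_i(0)=0$. Suppose the functions $g_i=f_i(\cdot-a_i)$ satisfy the hypothesis of (R2). Then there are vectors $q_i$ such that*

$$\sum_i q_i=0,\qquad \langle q_i,\cdot\rangle\le f_i,\qquad \inf_x\sum_i f_i(x-a_i)=-\sum_i\langle q_i,a_i\rangle .$$

*Proof.* The conjugate $g_i^*(q)$ equals $\langle q,a_i\rangle$ if $\langle q,\cdot\rangle\le f_i$, and $+\infty$ otherwise. The infimum is finite and equals $-(\sum_i g_i)^*(0)$. Now apply (R2). $\square$

Let $\preceq$ be the lexicographic order on $\mathbb R^r$, with the first coordinate the most significant. It is a total order compatible with addition. Put $\mathbf u=(0,\dots,0,1)\in\mathbb R^r$.

**Definition 1.** Let $\mu\ge0$. An $r\times n$ matrix $P$ is a *multiplier of depth $r$* for $(C,\mu)$ if $Pc\preceq\mu\mathbf u$ for all $c\in C$.

An equivalent condition is

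$$Pz\preceq\mu\varphi(z)\,\mathbf u\qquad\text{for all } z\in K. \tag{2}$$

Indeed, the definition gives $Pz\preceq\alpha\mu\mathbf u$ for every $\alpha>\varphi(z)$. So either the first $r-1$ entries of $Pz$ form a lexicographically negative vector, or they vanish and we may let $\alpha\downarrow\varphi(z)$. The converse holds because $\varphi\le1$ on $C$.

We associate with a multiplier the convex cone

$$N_C(P,\mu)=\{z\in K:Pz=\mu\varphi(z)\,\mathbf u\}.$$

Let $p^1,\dots,p^r$ be the rows of $P$. The set $G=\{c\in C:\langle p^t,c\rangle=0\text{ for }t<r\}$ is a face of $C$ containing the origin. If $\mu>0$, then $p^r/\mu\in G^*$, and $N_C(P,\mu)$ is the normal cone to $G^*$ at $p^r/\mu$. For $r=1$ we have $G=C$, and we obtain the cones used in [6].

We now turn to the reduction. Let $K_1,\dots,K_m$ be convex cones containing the origin, and fix $z_i\in K_i$. Put $K_i^0=K_i$ and $U_i^0=\{0\}$. For $t\ge1$ define

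$$
\begin{aligned}
Q_i^t&=\{q:\langle q,z\rangle\le0\ \ \forall z\in K_i^{t-1},\ \ \langle q,z_i\rangle=0\}, & Q^t&=\textstyle\sum_i Q_i^t,\\
W_t&=Q^t\cap(-Q^t), & U_i^t&=\operatorname{span}(Q_i^t\cap W_t),\\
K_i^t&=K_i^{t-1}\cap(U_i^t)^\perp .
\end{aligned}\tag{3}
$$

Since $U_i^t\perp z_i$, we have $z_i\in K_i^t$ for all $t$, and $Q_i^t$ is the normal cone to $K_i^{t-1}$ at $z_i$. The cones $Q_i^t$ and the subspaces $W_t$ increase with $t$. The subspace $(K_i^{t-1})^\perp$ lies in $Q_i^t$, hence in $W_t$. Therefore

$$U_i^{t-1}\subset(K_i^{t-1})^\perp\subset U_i^t\subset W_t. \tag{4}$$

We say that $i$ is *cut* at step $t$ if $K_i^t\ne K_i^{t-1}$. This is equivalent to $U_i^t\ne(K_i^{t-1})^\perp$, and it implies $\dim U_i^t>\dim U_i^{t-1}$.

We shall also use the following implication:

$$q_i\in Q_i^t\ \ \forall i,\quad \sum_i q_i\in W_t\quad\Longrightarrow\quad q_i\in W_t\ \ \forall i. \tag{5}$$

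It holds because $-q_i=-\sum_j q_j+\sum_{j\ne i}q_j\in Q^t$.

**Lemma 2.** *For each $t\ge1$ there are $p_i^t\in Q_i^t\cap W_t$ such that $\sum_i p_i^t=0$ and*

$$K_i^t=\{z\in K_i^{t-1}:\langle p_i^t,z\rangle=0\}\qquad\text{for all } i.$$

*Proof.* Choose a basis of $U_i^t$ inside $Q_i^t\cap W_t$, and let $b_i$ be the sum of its elements. Since $-\sum_i b_i\in W_t$, we can write $-\sum_i b_i=\sum_i c_i$ with $c_i\in Q_i^t$. By (5), $c_i\in W_t$.

Put $p_i^t=b_i+c_i$. The basis vectors and $c_i$ are all nonpositive on $K_i^{t-1}$. Hence $p_i^t$ vanishes at a point of this cone if and only if all of them do, that is, if and only if the point is orthogonal to $U_i^t$. $\square$

A single index can be cut $n$ times. The next theorem shows that the total number of steps is nevertheless bounded independently of $m$.

**Theorem 1.** *Let $\Sigma$ be a set of $\nu$ indices, and let $\rho$ be given by (1). Let $s\ge0$ be the largest integer such that some index of $\Sigma$ is cut at each of the steps $1,\dots,s$. Then $s\le\rho$.*

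*If $s=\rho\ge1$, then $W_s=\mathbb R^n$, and every $i\in\Sigma$ that is cut at step $s$ satisfies $U_i^s=\mathbb R^n$ and $z_i=0$.*

*Proof.* Write $\delta_i^t=\dim U_i^t$. Each cut increases one of these numbers, so $s$ is finite. We may assume $s\ge1$.

We first show that

$$t\le\sum_{i\ne j}\delta_i^t\qquad\text{for all } t\le s\text{ and all } j. \tag{6}$$

The subspaces $Y_t=\{(q_i)\in\prod_i U_i^t:\sum_i q_i=0\}$ increase with $t$, and $(p_i^t)_i\in Y_t$. If $i$ is cut at step $t$, then $p_i^t\notin(K_i^{t-1})^\perp$, so $p_i^t\notin U_i^{t-1}$ by (4). Thus $\dim Y_t\ge t$ for $t\le s$. An element of $Y_t$ is determined by its components with $i\ne j$, and (6) follows.

Next, divide $\{1,\dots,s\}$ into *phases*, the maximal intervals on which $W_t$ is constant. Suppose $t-1$ and $t$ lie in the same phase and $i$ is not cut at step $t-1$. Then $Q_i^t=Q_i^{t-1}$, so $U_i^t=U_i^{t-1}$ and $i$ is not cut at step $t$. Consequently, an index cut at the last step of a phase is cut at every step of that phase.

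For each phase choose one such index in $\Sigma$, and call it the *leader* of the phase. Let $I$ be the set of leaders. For $i\in I$, let $t_i$ be the last step of the last phase led by $i$. The integers $\dim W_{t_i}$, $i\in I$, are distinct and belong to $\{1,\dots,n\}$.

We claim that there is $I'\subset I$ with $|I'|\le m-1$ and

$$s\le\sum_{i\in I'}\delta_i^{t_i}\le\sum_{i\in I'}\dim W_{t_i}. \tag{7}$$

The second inequality follows from (4). For the first, recall that each step increases $\delta_i^t$ for the leader $i$ of its phase. If $|I|\le m-1$, we can therefore take $I'=I$.

If $|I|=m$, let $j$ be the leader with the smallest $t_j$. All steps after $t_j$ have leaders other than $j$, so

$$s-t_j\le\sum_{i\ne j}\bigl(\delta_i^{t_i}-\delta_i^{t_j}\bigr).$$

Adding (6) with $t=t_j$ gives (7) with $I'=I\setminus\{j\}$.

In both cases $|I'|\le\min\{n,m-1,\nu\}=k$. The last sum in (7) consists of at most $k$ distinct integers from $\{1,\dots,n\}$. Hence $s\le\rho$.

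If $s=\rho$, equality holds throughout, so some $i\in I'$ has $\delta_i^{t_i}=\dim W_{t_i}=n$. A phase with $W_t=\mathbb R^n$ must be the last one. Thus $t_i=s$ and $i$ leads the last phase. We obtain $U_i^s=W_s=\mathbb R^n$, and $z_i=0$ because $z_i\perp U_i^s$. Any index of $\Sigma$ cut at step $s$ could have been chosen as leader of the last phase, so the conclusion holds for all of them. $\square$

## 3 Problem formulation

Let $A=\{a_1,\dots,a_m\}\subset\mathbb R^n$ be the set of existing facilities. Facility $i$ has a weight $w_i>0$ and a closed convex unit ball $C_i\ni0$, with gauge $\varphi_i$ and cone $K_i=\operatorname{cone}(C_i)$. The feasible set is

$$X=\bigcap_{i=1}^m(a_i+K_i).$$

Let $\gamma$ be a gauge on $\mathbb R^m$ that is nondecreasing on $\mathbb R^m_+$. The problem is

$$P_w^\gamma(A)\qquad \min_{x\in\mathbb R^n}\ F(x)=\gamma\bigl(w_1\varphi_1(x-a_1),\dots,w_m\varphi_m(x-a_m)\bigr).$$

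As in [6], $F=+\infty$ outside $X$. We denote the infimum by $F^*$ and the set of minimizers by $M_w^\gamma(A)$. The Weber and minimax problems correspond to the $l_1$-norm and the $l_\infty$-norm.

We may assume that $\gamma$ is finite on $\mathbb R^m_+$. Indeed, if $\gamma(e_i)=+\infty$, then by monotonicity $F(x)<+\infty$ forces $x-a_i\in(C_i)_\infty$. For each such $i$, replace $C_i$ by $(C_i)_\infty$, and set the $i$-th argument of $\gamma$ to zero. This leaves $F$ unchanged, and the new $\gamma$ is finite on $\mathbb R^m_+$ by subadditivity. From now on this normalization is understood, and singular balls are counted after it. We also assume $X\neq\emptyset$, which now means $F^*<+\infty$.

The function $\gamma^+(y)=\gamma(\max(y_1,0),\dots,\max(y_m,0))$ is finite, sublinear and nondecreasing. It is the support function of the compact convex set

$$B^*=\{\lambda:\langle\lambda,y\rangle\le\gamma^+(y)\ \ \forall y\in\mathbb R^m\}\subset\mathbb R^m_+ .$$

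**Lemma 3.** *There is $\lambda\in B^*$ such that*

$$F^*=\inf_{x\in X}\sum_i\lambda_iw_i\varphi_i(x-a_i). \tag{8}$$

*Proof.* The set $V=\{y:\text{some }x\in X\text{ has }y_i\ge w_i\varphi_i(x-a_i)\ \forall i\}$ is nonempty and convex, and $F^*=\inf_V\gamma^+$. Applying (R2) to $\gamma^+$ and the indicator function of $V$ gives $F^*=\max_{\lambda\in B^*}\inf_{y\in V}\langle\lambda,y\rangle$. Since $\lambda\ge0$, the inner infimum is the one in (8). $\square$

Two things can go wrong in this model. The first is the absence of ordinary multipliers.

*Example 1.* Consider the Weber problem in $\mathbb R^3$ with unit weights, $a_1=-e_1$, $a_2=0$, and

$$C_1=\{x:x_2\ge0,\ x_3\ge0,\ x_1\le1+\sqrt{x_2x_3}\},\qquad C_2=\mathbb Re_3 .$$

The feasible set is the ray $\mathbb R_+e_3$, and $F=1$ on it.

Theorem 2 of [6] would provide $\lambda\ge0$ and $q_i\in\lambda_iC_i^*$ with $q_1+q_2=0$ and $F^*=-\sum_i\langle q_i,a_i\rangle=\langle q_1,e_1\rangle$. Since $q_2$ is bounded above on the line $C_2$, the third coordinate of $q_1$ is zero. Since $(\alpha,1,\alpha^2)\in C_1$ for all $\alpha>0$, it follows that $\langle q_1,e_1\rangle\le0$. This contradicts $F^*=1$. In particular, ordinary multipliers do not even approximate the optimal value.

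The second difficulty is that a feasible problem may have no solution, contrary to [6, Corollary 1], even when all gauges are finite. For instance, take the ball $\{x\in\mathbb R^2:x_2\ge x_1^2-1\}$ at both facilities $\pm e_1$. The Weber objective is positive everywhere and tends to zero as $x_2\to+\infty$. For finite gauges we can say exactly which balls exclude this behavior.

Let $\mathcal B$ be a nonempty finite family of closed convex sets with the origin in their interior. A problem is *of type $\mathcal B$* if all its unit balls belong to $\mathcal B$ and each member of $\mathcal B$ is used at least once. Put

$$Z=\bigcap_{C\in\mathcal B}C_\infty,\qquad S=Z-Z .$$

**Theorem 2.** *The following statements are equivalent.*

1. *Every problem of type $\mathcal B$ in which $\gamma$ is a monotone norm has an optimal solution.*
2. *Every Weber problem of type $\mathcal B$ has an optimal solution.*
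3. *For every $C\in\mathcal B$, the set $C+S$ is closed and $(C+S)_\infty=C_\infty+S$.*

*Proof.* Let $\varphi_C$ be the gauge of $C$, and put $\psi_C(z)=\inf_{v\in S}\varphi_C(z+v)$. This is the gauge of $C+S$. It is finite, sublinear and invariant under translations by $S$.

Statement 3 holds if and only if these infima are always attained. Indeed, attainment gives $C+S=\{\psi_C\le1\}$ and $C_\infty+S=\{\psi_C=0\}$. Conversely, under statement 3, $\psi_C(z)=\alpha>0$ implies $z\in\alpha C+S$, and $\psi_C(z)=0$ implies $z\in C_\infty+S$.

*3 implies 1.* Take finitely many pairs $(C_l,y_l)\in\mathcal B\times\mathbb R^n$. Let $v_l=d_l-d_l'$, with $d_l,d_l'\in Z$, attain $\psi_{C_l}(y_l)$, and put $v=\sum_l d_l$. Then $v-v_l\in Z$, and adding an element of $Z$ increases none of the gauges. So one vector $v\in S$ attains all these infima.

In particular, if $\psi_C(y)=0$ for all $C$, then $y+v\in Z$ for some $v\in S$, and hence $y\in S$. Therefore $\sum_C\psi_C\ge\kappa\operatorname{dist}(\cdot,S)$ for some $\kappa>0$.

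Let $\widetilde F\le F$ be the objective obtained by replacing each $\varphi_C$ by $\psi_C$. It is continuous, invariant under $S$ and coercive on $S^\perp$, so it has a minimizer $y$. Choose $v\in S$ attaining the infima at all the points $y-a_i$. Then $F(y+v)=\widetilde F(y)\le F^*$.

*1 implies 2* trivially.

*2 implies 3.* Let $\Lambda$ be the largest subspace contained in $\sum_{C\in\mathcal B}\operatorname{cone}(C^*)$, and put $T=\Lambda^\perp$. Each element of $Z$ is nonpositive on this sum, so $S\subset T$. If $T=\{0\}$, statement 3 is trivial. Assume $T\ne\{0\}$.

Define $\theta_C(z)=\max\{\langle p,z\rangle:p\in C^*\cap\Lambda\}$. This function is Lipschitz and invariant under $T$, and $0\le\theta_C\le\varphi_C$. The argument for (5) shows that $\Lambda=\sum_C\operatorname{cone}(C^*\cap\Lambda)$. So the common zeros of the $\theta_C$ form $T$, and $\sum_C\theta_C\ge\kappa\operatorname{dist}(\cdot,T)$ for some $\kappa>0$.

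We claim that for finitely many pairs $(C_l,y_l)$ with distinct $y_l$, there is $x\in T$ such that

$$\varphi_{C_l}(y_l+x)=\theta_{C_l}(y_l)\qquad\text{for all } l. \tag{9}$$

We use a variant of the classical majority argument. Place a facility with ball $C_l$ and weight $1$ at each $-y_l$. For each $C\in\mathcal B$, add a facility with ball $C$ and weight $\omega$ at a new point of $T$. Replacing $\varphi_C$ by $\theta_C$ in this Weber problem gives

$$\widehat F(x)=\omega\sum_C\theta_C(x)+\sum_l\theta_{C_l}(x+y_l)\le F(x).$$

For large $\omega$, the set of minimizers of $\widehat F$ is $T$.

Lemma 1 gives $q_i\in w_iC_i^*$ with $\sum_i q_i=0$ and $F^*=-\sum_i\langle q_i,a_i\rangle$. These vectors lie in $\Lambda$, so $\widehat F(y)\ge\sum_i\langle q_i,y-a_i\rangle=F^*$ for all $y$. An optimal solution $x$ thus satisfies $\widehat F(x)\le F(x)=F^*\le\min\widehat F$. Hence $x\in T$ and the two objectives agree term by term at $x$. This proves (9).

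Take a simplex $\Delta\subset T$ with the origin in its interior relative to $T$. Apply (9), pairing the $j$-th member of $\mathcal B$ with the vertices of $j\Delta$. The right-hand sides vanish, so $x+\Delta\subset Z$, and therefore $S=T$.

Finally, apply (9) to a single pair $(C,z)$. For all $v\in S$ we get $\varphi_C(z+x)=\theta_C(z)\le\varphi_C(z+v)$. So $\psi_C(z)$ is attained. $\square$

For a single ball $C$, statement 3 says that the projection of $C$ along $\operatorname{span}C_\infty$ is compact.

## 4 Geometrical description of optimal sets

We return to arbitrary closed convex balls containing the origin. Let $\Sigma$ be the set of indices with a singular ball, let $\nu=|\Sigma|$, and let $\rho$ be given by (1). For $\lambda\in B^*$ we write $\mu_i=\lambda_iw_i$.

**Definition 2.** A *balanced system of depth $r$* is a pair $(P,\lambda)$, with $\lambda\in B^*$ and $P=(P_1,\dots,P_m)$, such that each $P_i$ is a multiplier of depth $r$ for $(C_i,\mu_i)$ and $\sum_iP_i=0$. We put

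$$\mathcal C(P,\lambda)=\bigcap_{i=1}^m\bigl(a_i+N_{C_i}(P_i,\mu_i)\bigr),\qquad D(\lambda)=\Bigl\{x\in X:F(x)=\sum_i\mu_i\varphi_i(x-a_i)\Bigr\}.$$

**Lemma 4.** *Every balanced system and every $x\in X$ satisfy*

$$-\sum_iP_ia_i\ \preceq\ F(x)\,\mathbf u. \tag{10}$$

*Equality holds if and only if $x\in\mathcal C(P,\lambda)\cap D(\lambda)$.*

*Proof.* By the balance condition, (2), and the definition of $B^*$,

$$-\sum_iP_ia_i=\sum_iP_i(x-a_i)\preceq\sum_i\mu_i\varphi_i(x-a_i)\,\mathbf u\preceq F(x)\,\mathbf u .$$

The first inequality is an equality exactly when it is so term by term, that is, when $x\in\mathcal C(P,\lambda)$. The second is an equality exactly when $x\in D(\lambda)$. $\square$

Fix $\bar x\in X$ and run the reduction (3) with $z_i=\bar x-a_i$. Let $p_i^t$ be as in Lemma 2, and let $s$ be as in Theorem 1. Since $\langle p_i^t,z_i\rangle=0$ and $\sum_ip_i^t=0$, we have

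$$\sum_i\langle p_i^t,a_i\rangle=0\qquad\text{for all } t. \tag{11}$$

**Lemma 5.** *For all $t$ we have $X=\bigcap_i(a_i+K_i^t)$. Moreover, some point of $X$ lies in $a_i+\operatorname{ri}K_i^s$ for every $i\in\Sigma$.*

*Proof.* Suppose $x-a_i\in K_i^{t-1}$ for all $i$. The numbers $\langle p_i^t,x-a_i\rangle$ are nonpositive, and they sum to zero by (11). So they all vanish, and $x-a_i\in K_i^t$. The first assertion follows by induction.

For the second we may assume $\Sigma\ne\emptyset$. The set $X_0=\bigcap_{i\notin\Sigma}(a_i+K_i^s)$ is a polyhedron, equal to $\mathbb R^n$ if all indices are in $\Sigma$. If the assertion fails, the polyhedron $\{(x,\dots,x):x\in X_0\}$ misses the relative interior of $H=\prod_{i\in\Sigma}(a_i+K_i^s)$.

By (R1), the two sets are separated by a hyperplane that does not contain $H$. This hyperplane passes through their common point $(\bar x,\dots,\bar x)$. Its normal $(q_i)_{i\in\Sigma}$ can therefore be oriented so that $q_i\in Q_i^{s+1}$ and $-\sum_{i\in\Sigma}q_i$ is normal to $X_0$ at $\bar x$.

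By (R3), $-\sum_{i\in\Sigma}q_i\in\sum_{i\notin\Sigma}Q_i^{s+1}$. Then (5) gives $q_i\in U_i^{s+1}$ for $i\in\Sigma$. No index of $\Sigma$ is cut at step $s+1$, so $q_i\perp K_i^s$ for $i\in\Sigma$. Hence the hyperplane contains $H$, a contradiction. $\square$

We can now prove the main result.

**Theorem 3.** *Assume $X\neq\emptyset$.*

1. *There is a balanced system $(P,\lambda)$ of depth at most $\max\{1,\rho\}\le n(n+1)/2$ such that*
$$-\sum_iP_ia_i=F^*\,\mathbf u. \tag{12}$$
*Any $\lambda\in B^*$ satisfying (8) can be used. Every balanced system satisfying (12) gives*
$$M_w^\gamma(A)=\mathcal C(P,\lambda)\cap D(\lambda), \tag{13}$$
*where both sides may be empty.*

2. *If a balanced system of any depth has $\mathcal C(P,\lambda)\cap D(\lambda)\ne\emptyset$, then it satisfies (12) and (13).*

*Proof.* By Lemma 4, (12) implies (13). If $x\in\mathcal C(P,\lambda)\cap D(\lambda)$, then $-\sum_iP_ia_i=F(x)\mathbf u$. Applying (10) at the other feasible points shows that $F(x)=F^*$. This proves part 2.

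It remains to construct the system in part 1. Fix $\lambda$ satisfying (8). Let $f_i^t$ equal $\mu_i\varphi_i$ on $K_i^t$ and $+\infty$ elsewhere. For $i\notin\Sigma$, either $f_i^t$ is polyhedral or its domain is a subspace.

It is enough to find $r\le\max\{1,\rho\}$ and vectors $q_i$ with

$$\sum_iq_i=0,\qquad\langle q_i,\cdot\rangle\le f_i^{r-1},\qquad-\sum_i\langle q_i,a_i\rangle=F^*. \tag{14}$$

Indeed, let $P_i$ have rows $p_i^1,\dots,p_i^{r-1},q_i$. Then $\sum_iP_i=0$, and (12) follows from (11) and (14). To check (2), let $z\in K_i$. If $z\notin K_i^{r-1}$, Lemma 2 shows that the first nonzero entry of $P_iz$ is negative and occurs before position $r$. If $z\in K_i^{r-1}$, the first $r-1$ entries vanish, and the last is at most $\mu_i\varphi_i(z)$.

By Theorem 1, one of the following two cases occurs.

*Case 1: $s<\rho$ or $s=0$.* By Lemma 5, the functions $f_i^s(\cdot-a_i)$ satisfy the hypothesis of (R2), and the domain of their sum is $X$. The infimum of the sum is $F^*$ by (8). Lemma 1 now gives (14) with $r=s+1\le\max\{1,\rho\}$.

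*Case 2: $s=\rho\ge1$.* We merge the last reduction step with the final row. By Theorem 1, $W_s=\mathbb R^n$, and $K_i^s=\{0\}$ for some $i$. Lemma 5 then gives $X=\{\bar x\}$, so $F^*=\sum_i\mu_i\varphi_i(z_i)$.

Each $f_i^{s-1}$ has a subgradient $g_i$ at $z_i$, for the following reasons.

- If $i\notin\Sigma$, this follows from (R4).
- If $i\in\Sigma$ is cut at step $s$, then $z_i=0$ by Theorem 1, and we take $g_i=0$.
- If $i\in\Sigma$ is not cut at step $s$, then $Q_i^s=Q_i^s\cap W_s\subset U_i^s=(K_i^{s-1})^\perp$. So every hyperplane supporting $K_i^{s-1}$ at $z_i$ contains this cone. By (R1), $z_i\in\operatorname{ri}K_i^{s-1}$, and (R4) applies.

By positive homogeneity, $\langle g_i,\cdot\rangle\le f_i^{s-1}$, with equality at $z_i$. Since $Q^s=\mathbb R^n$, we can write $-\sum_ig_i=\sum_ic_i$ with $c_i\in Q_i^s$. The vectors $q_i=g_i+c_i$ sum to zero and also satisfy $\langle q_i,\cdot\rangle\le f_i^{s-1}$, with equality at $z_i$. Hence

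$$-\sum_i\langle q_i,a_i\rangle=\sum_i\langle q_i,z_i\rangle=F^*,$$

and (14) holds with $r=s=\rho$. $\square$

*Remark 1.* Suppose the origin is interior to every ball and $F^*>0$. Then $\nu=0$, so the depth is one and each $P_i$ is a vector $p_i$. If $\lambda_i=0$, then $p_i=0$. For $i$ in the nonempty set $J=\{i:\lambda_i>0\}$, we have $p_i/\mu_i\in C_i^*$. Formula (13) is then exactly the formula of [6, Theorem 2].

In Example 1, depth two suffices. Take $\lambda=(1,1)$, let $P_1$ have rows $-e_2$ and $e_1$, and put $P_2=-P_1$. Then $\mathcal C(P,\lambda)=\mathbb R_+e_3$.

We show next that the depth in Theorem 3 cannot be reduced.

**Theorem 4.** *Let $n\ge2$ and $1\le k\le n$. There are $k+1$ distinct facilities in $\mathbb R^n$ with closed convex unit balls, one of them polyhedral, having the following property. For all positive weights and every monotone norm $\gamma$, we have $M_w^\gamma(A)=\{0\}$ and $0<F^*<+\infty$, and every balanced system satisfying (13) has depth at least $k(2n-k+1)/2$.*

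Together with Theorem 3, this shows that $\max\{1,\rho\}$ is the exact worst-case depth among problems with at most $m$ facilities and at most $\nu$ singular balls. The cases $n=1$ and $k=0$ are trivial.

*Proof. The balls.* We use a chain of square roots similar to those in the usual examples of large singularity degree (see [7, 12]). Define

$$\eta_1(y)=y_1,\qquad\eta_{j+1}(y)=y_{j+1}+\sqrt{\eta_j(y)},\qquad\Gamma_l=\{y\in\mathbb R^l:\eta_1(y)\ge0,\dots,\eta_l(y)\ge0\}.$$

By induction, each $\eta_j$ is continuous and concave on its domain, and $\Gamma_l$ is closed and convex. Moreover,

$$\operatorname{cone}(\Gamma_l)=\{y:y\succeq0\}.$$

To see this, let $y_j$ be the first nonzero coordinate of $y$. If $y\in\Gamma_l$, then $y_j=\eta_j(y)>0$. Conversely, if $y_j>0$, then $\eta_j(\varepsilon y)=\varepsilon y_j$, and inductively $\eta_{j'}(\varepsilon y)\ge\varepsilon$ for all $j'>j$ and all small $\varepsilon>0$.

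Put $b=n-k+1$, and index the facilities by $b-1,b,\dots,n$. Define the linear maps

$$L_dx=(-x_d,x_1,\dots,x_{d-1},x_{d+1})\quad(b\le d\le n-1),\qquad L_nx=(-x_n,x_2,\dots,x_{n-1}).$$

The rows of each $L_d$ are distinct coordinate vectors, up to sign. The balls are

$$
\begin{aligned}
C_{b-1}&=\{x:x_1=\dots=x_b=0\},\\
C_d&=\{x:L_dx\in\Gamma_{d+1}\}\qquad(b\le d\le n-1),\\
C_n&=\bigl\{x:L_nx\in\Gamma_{n-1},\ x_1\le1+\sqrt{\eta_{n-1}(L_nx)}\bigr\}.
\end{aligned}
$$

Thus $K_{b-1}=C_{b-1}$, and $K_d=\{x:L_dx\succeq0\}$ for $d\ge b$. The facilities are the distinct points

$$a_d=(n-1-d)\,e_n\quad(b-1\le d\le n-1),\qquad a_n=-e_1 .$$

We have $a_{b-1}\in K_{b-1}$ and $L_da_d=0$ for $d\ge b$. Hence $X=\bigcap_dK_d$.

A feasible point has $x_1=\dots=x_b=0$. If $x_1=\dots=x_d=0$ with $b\le d<n$, then $K_d$ gives $x_{d+1}\ge0$, while $K_{d+1}$ gives $x_{d+1}\le0$. So $X=\{0\}$. Furthermore, $\varphi_d(-a_d)=0$ for $d<n$, and $\varphi_n(e_1)=1$. Thus $M_w^\gamma(A)=\{0\}$ and $0<F^*<+\infty$.

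*The form of the multipliers.* Let $(P,\lambda)$ be a balanced system of depth $r$ satisfying (13), and now let $p_d^t$ denote the rows of $P_d$. From $0\in D(\lambda)$ we get $\mu_n>0$. From $0\in\mathcal C(P,\lambda)$ we get $\langle p_n^r,e_1\rangle=\mu_n$.

For $0\le t\le r-1$, put

$$G_d^t=\{z\in K_d:\langle p_d^1,z\rangle=\dots=\langle p_d^t,z\rangle=0\}.$$

By (2), $p_d^t$ is nonpositive on $G_d^{t-1}$ for $1\le t\le r-1$. Since $K_{b-1}$ is a subspace, it follows inductively that $p_{b-1}^t\in\operatorname{span}\{e_1,\dots,e_b\}$ for these $t$.

For $d\ge b$, there are integers $c_d(t)$, with $c_d(0)=0$ and $c_d(t)-c_d(t-1)\in\{0,1\}$, such that:

- $G_d^t$ consists of the points of $K_d$ at which the first $c_d(t)$ rows of $L_d$ vanish;
- $p_d^t$ is a linear combination of these rows, and the last of them has a nonzero coefficient if $c_d(t)>c_d(t-1)$.

This follows by induction on $t$. Let $c=c_d(t-1)$. The closure of $G_d^{t-1}$ is the set where the first $c$ rows vanish and row $c+1$, if there is one, is nonnegative. A linear form that is nonpositive on this set is a combination of these rows only. We set $c_d(t)=c+1$ if row $c+1$ occurs in $p_d^t$, and $c_d(t)=c$ otherwise.

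*The last facility must use all its rows.* We claim that $c_n(r-1)=n-1$. Suppose not, and let $v$ be the last row of $L_n$. For $\varepsilon>0$, the point $z=\varepsilon v+(1+\sqrt\varepsilon)e_1$ has $L_nz=(0,\dots,0,\varepsilon)$, so it belongs to $C_n\cap G_n^{r-1}$. Definition 1 gives

$$\varepsilon\langle p_n^r,v\rangle+(1+\sqrt\varepsilon)\mu_n\le\mu_n ,$$

which is false for small $\varepsilon$. This proves the claim.

For $b\le d\le n$, let $\sigma_d$ be the least $t$ such that $c_j(t)\ge1$ for some $j\ge d$. By the claim these numbers exist, and

$$r-1\ge\sigma_n+n-2. \tag{15}$$

*The facilities must be used one after another.* Fix $b\le d\le n-1$, and put $t=\sigma_{d+1}$. For $j\ge d+1$ we have $c_j(t)\le1$, so $p_j^t\in\mathbb Re_j$. At least one of these vectors is nonzero. For $j<d$, the vector $p_j^t$ lies in $\operatorname{span}\{e_1,\dots,e_d\}$.

Since $\sum_jp_j^t=0$, the vector $p_d^t$ must have a nonzero coordinate of index greater than $d$. Only the last row of $L_d$ has such a coordinate, so $c_d(t)=d+1$. As $c_d(\sigma_d-1)=0$, we conclude that

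$$\sigma_{d+1}\ge\sigma_d+d .$$

Starting from $\sigma_b\ge1$, we obtain $\sigma_n\ge1+\sum_{d=b}^{n-1}d$. Then (15) gives

$$r\ge\sum_{d=b}^nd=\frac{k(2n-k+1)}2. \qquad\square$$

*Remark 2.* For the Weber problem, the same lower bound holds with compact balls. Intersect each $C_d$ with the Euclidean ball of radius $2$. The cones $K_d$, the value $\varphi_n(e_1)$ and the test points $z$ for small $\varepsilon$ are unaffected, and $0\in D(\lambda)$ forces $\lambda_n=1$. The rest of the proof is unchanged.

### 4.1 The Weber problem with arbitrary closed unit balls

For the $l_1$-norm, the vector $\mathbf 1=(1,\dots,1)\in B^*$ satisfies (8), and $D(\mathbf 1)=X$.

**Corollary 1.** *For every feasible Weber problem there is a balanced system $(P,\mathbf 1)$ of depth at most $\max\{1,\rho\}$ such that $M_w^{l_1}(A)=\mathcal C(P,\mathbf 1)$. Conversely, every nonempty set $\mathcal C(P,\mathbf 1)$ given by a balanced system equals $M_w^{l_1}(A)$.*

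*Depth one suffices if $\nu=0$ or if $\bigcap_i\operatorname{ri}K_i\ne\emptyset$. In particular, it suffices when all facilities have the same ball.*

*Proof.* Only the condition on the relative interiors needs an argument. Let $d\in\bigcap_i\operatorname{ri}K_i$. Every element of $Q^1$ is nonpositive at $d$, so $W_1\perp d$. A vector of $Q_i^1\cap W_1$ thus attains its maximum over $K_i$ at a relative interior point, and so vanishes on $K_i$. No index is cut at step $1$. Hence $s=0$, and Case 1 in the proof of Theorem 3 gives depth one. $\square$

A nonempty Weber set is therefore always an elementary convex set in the sense of [6], provided that each ball is replaced by a suitable face containing the origin.

### 4.2 The minimax problem with arbitrary closed unit balls

For the $l_\infty$-norm, $B^*=\{\lambda\ge0:\sum_i\lambda_i\le1\}$. Here the number of facilities involved can be bounded as well.

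**Corollary 2.** *Consider a minimax problem with $0<F^*<+\infty$. There are a set $J$ of at most $n+1$ indices and a balanced system $(P,\lambda)$ of depth at most $\max\{1,\rho\}$ that satisfies (12), vanishes outside $J$, and has $\sum_i\lambda_i=1$. For this system,*

$$M_w^{l_\infty}(A)=\Bigl\{x\in\bigcap_{i\in J}\bigl(a_i+N_{C_i}(P_i,\mu_i)\bigr):\ w_i\varphi_i(x-a_i)=F(x)\ \text{ whenever }\lambda_i>0\Bigr\}.$$

*Proof.* The convex sets $\{x:w_i\varphi_i(x-a_i)<F^*\}$ have no common point. By Helly's theorem, the same is true of a subfamily indexed by a set $J$ with $|J|\le n+1$. The minimax problem restricted to $J$ then has value $F^*$. Apply Theorem 3 to it, and extend the resulting system by zeros.

For $x\in X$, the proof of Lemma 4 gives

$$F^*\le\sum_i\mu_i\varphi_i(x-a_i)\le\Bigl(\sum_i\lambda_i\Bigr)F(x).$$

Taking the infimum over $x$ shows that $\sum_i\lambda_i=1$. The displayed set is contained in $X$ and equals $\mathcal C(P,\lambda)\cap D(\lambda)$, so (13) applies. $\square$

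Unlike in [6], the set $J$ may have to contain indices with $\lambda_i=0$. For example, take $n=1$, $C_1=C_2=[0,1]$, $a_1=0$, $a_2=1$ and unit weights. The only solution is $x=1$. It forces $\lambda=(1,0)$, and the only balanced system of depth one that describes it has $P_1=1$ and $P_2=-1$.

## 5 Concluding remarks

The geometrical description of optimal sets extends to all feasible problems with closed convex unit balls when the multipliers are read lexicographically. In the worst case their depth is $\max\{1,k(2n-k+1)/2\}$. This gives at most three rows in the plane and six in three-dimensional space, whatever the number of facilities.

Two questions are not settled here. For $n\ge3$, the examples in Theorem 4 use cones $K_i$ that are not closed, and we have not determined the worst-case depth when all these cones are closed. Also, the existence criterion of Theorem 2 covers only finite-valued gauges.
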